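# Optimal Service Couples on Ring Roads, and Guaranteed Service on Closed Road Networks below the Gridlock Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Farhi, Haj-Salem and Lebacque (2013) proposed a minimum service couple for a uniform ring road with a given number of cars. In their min-plus section model, we determine the best possible couple, for equal or unequal sections. This corrects their couple, which fails on their own example. We then consider strongly connected closed networks with finite storage, fixed turning ratios, and arbitrary junction priorities and signals subject to a minimum green share. An unbounded service guarantee valid for all initial states exists if and only if the number of cars is below the storage of every circuit. Below this threshold we give an explicit couple and, under a lower bound on the input, a travel time bound for every route. With $R$ roads, non-idling junctions and at most half the threshold number of cars, the guaranteed rate is within a factor $4R+1$ of the largest achievable flow. A factor of order $R$ cannot be avoided.

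**Keywords:** network calculus, min-plus algebra, maximum travel time, spillback, gridlock.

## Notations

| | |
|---|---|
| $U,\ Z$ | input and output of the server. |
| $\oplus,\ *$ | minimum, and convolution $(g*h)(t)=\inf_{0\le s\le t}(g(s)+h(t-s))$, also written $gh$. |
| $\gamma^x\delta^T$ | the curve equal to $x$ on $[0,T]$ and to $+\infty$ afterwards; $x$ is its *cost* and $T$ its *duration*. |
| $e,\ g^*$ | $\gamma^0\delta^0$, and $e\oplus g\oplus g^2\oplus\cdots$. |
| $c_i,\ f_i,\ b_i$ | storage, free travel time and backward wave time of section $i$, all positive. |
| $n_i,\ \bar n_i$ | initial cars $n_i\in[0,c_i]$, and initial free places $c_i-n_i$. |
| $N$ | total number of cars. |
| $c_{i:j}$ | $c_i+\dots+c_j$ (zero if $j<i$), and likewise for $f,b,n$. |

## 1 Introduction

The number of cars in a road system is easier to measure, and to regulate, than their positions. It is therefore useful to know what service can be guaranteed from this number alone. Farhi, Haj-Salem and Lebacque (2013), cited below as FHL, studied this question with network calculus (Chang, 2000), (Le Boudec & Thiran, 2001). Their main theorem gives a service couple for a ring of identical sections. They identified cyclic dependencies as a major obstacle to treating networks.

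Later work derived service matrices for itineraries by concatenating min-plus linear sections (Farhi, Haj-Salem, & Lebacque, 2014), and added a feedback operator (Farhi, 2019). For rings of unequal sections, Farhi (2026) gives the limit flow and shows that the cumulated flows stay at bounded distance from linear growth. Signalized networks with unlimited storage are treated in (Varaiya, 2013) and (Muralidharan, Pedarsani, & Varaiya, 2014). The latter also shows that finite storage can cause gridlock.

We improve the theorem of FHL in two ways. Theorem 1 gives the exact worst-case output of a ring of arbitrary sections, for every input and at every time. It shows that their couple needs two corrections. Theorem 2 passes from the ring to all strongly connected closed networks with fixed turning ratios and a minimum green share. Merges, diverges, spillback and cyclic dependencies are allowed, so the dynamics need not be min-plus linear or monotone. The theorem covers exactly the numbers of cars for which an unbounded guarantee is possible.

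Two ideas behind Theorem 2 come from queueing theory. Its threshold is the deadlock condition of Kundu and Akyildiz (1989) for closed networks with blocking. Bounding a throughput by letting resources work one at a time is familiar for timed Petri nets (Campos, 1990). Our contribution is a guarantee on finite time intervals that accounts for backward waves and signals, together with the exact order of its worst-case loss for non-idling junctions.

Section 2 recalls service couples. Section 3 treats the ring and section 4 treats networks. Three lemmas are proved in the appendices.

## 2 Review of service couples

A *signal* is a non-decreasing, left-continuous function that vanishes for $t\le0$. The input $U=e$ represents unlimited demand. A *curve* is a non-decreasing function on $[0,\infty)$, and may be negative. For a signal $X$ we have $(\gamma^x\delta^TX)(t)=x+X(t-T)$.

**Service couple.** $(\beta,\lambda)$ is a service couple if $Z\ge\beta*U\oplus\lambda$ for every input $U$.

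The virtual delay is $d(t)=\inf\{h\ge0: Z(t+h)\ge U(t)\}$. Negative service curves bound the delay when the input is also bounded from below, an idea due to Hamscher, Constantin and Schmitt (2024). We use the following form.

**Lemma 1.** Let $(\beta,\lambda)$ be a service couple with $\beta(t)\ge qt-x$ and $\lambda(t)\ge qt-x'$, where $0\le x\le x'$. Suppose that $0<\mu\le q$ and
$$\mu(t-s)-\sigma_0\le U(t)-U(s)\le\sigma+q(t-s),\qquad 0\le s\le t.\tag{1}$$
Then $d(t)\le h:=\max\{(x'+\sigma)/q,\ (x+\sigma_0)/\mu\}$.

**Proof.** We have $\lambda(t+h)\ge qt+\sigma\ge U(t)$. For $s\le t$,
$$U(s)+\beta(t+h-s)\ge U(s)+q(t-s)+\sigma\ge U(t).$$
For $t<s\le t+h$, the left side is at least $U(t)-\sigma_0+\mu h-x\ge U(t)$. ∎

## 3 Optimal service on a single-lane ring

The ring has $m\ge2$ sections. Section $i$ goes from node $i$ to node $i+1$, modulo $m$, and the signal $Q_i$ is the cumulated flow at node $i$. For $t>0$,
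$$\begin{aligned}
Q_i(t)&=\min\{Q_{i-1}(t-f_{i-1})+n_{i-1},\ Q_{i+1}(t-b_i)+\bar n_i\},\quad 2\le i\le m,\\
Y(t)&=\min\{Q_m(t-f_m)+n_m,\ Q_2(t-b_1)+\bar n_1\},\\
Q_1(t)&=\min\{U(t),Y(t)\}.
\end{aligned}\tag{2}$$
The model of FHL is the case $c_i=\rho_j\Delta x$, $f_i=\Delta x/v$, $b_i=\Delta x/w$, $N=m\rho\Delta x$. As they do, we discount the initial cars, so the output is $Z=Y-N$.

Put $C=c_{1:m}$, $F=f_{1:m}$, $B=b_{1:m}$, and assume $0<N<C$. In the *packed state*, the cars fill sections $1,2,\dots$ in this order. Extend the section data periodically to $\mathbb Z$, and define
$$a_k=\gamma^{c_k}\delta^{f_k+b_k},\qquad a_F=\gamma^N\delta^F,\qquad a_B=\gamma^{C-N}\delta^B.$$
Let $S(y)=\min\{N,c_{1:y-1}\}$ for $1\le y\le m$, extended to $\mathbb Z$ by $S(y+m)=S(y)+N$. Let
$$p_y=\gamma^{-S(y)}\delta^{f_{y:0}}\quad(y\le1),\qquad p_y=\gamma^{c_{1:y-1}-S(y)}\delta^{b_{1:y-1}}\quad(y\ge1).$$
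Denote by $I_y\subset\mathbb Z$ the set of sections between nodes $y$ and $1$. For each set $I=\{i,\dots,j-1\}$ with $i\le\min(y,1)$ and $j\ge\max(y,1)$, define the convolution product
$$W_{y,I}=p_y\prod_{k\in I\setminus I_y}a_k\ \prod_{k\in I}a_k^*.$$

**Theorem 1.** The curves
$$\beta=\gamma^{-N}\bigoplus_{\substack{y\equiv1\ (\mathrm{mod}\ m)\\ I\ne\emptyset}}W_{y,I},\qquad \lambda=\gamma^{-N}\bigoplus_{y,I}W_{y,I}\tag{3}$$
form a service couple for every initial state with $N$ cars. From the packed state, $Z=\beta*U\oplus\lambda$ for every input. Hence no couple valid for all these states gives a larger guarantee, for any input at any time.

For identical sections with data $c,f,b$, the couple is
$$\beta=\gamma^{-N}aa^*,\qquad\lambda=\gamma^{-N}a^*p,\tag{4}$$
where $a=a_F\oplus a_1\oplus a_B$ and
$$p=e\oplus\bigoplus_{k=1}^{m-1}\left(\gamma^{[N-kc]^+}\delta^{(m-k)f}\oplus\gamma^{[kc-N]^+}\delta^{kb}\right).$$

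**Proof.** Give the arc $i\to i+1$ the weight $\gamma^{n_i}\delta^{f_i}$, and the arc $i+1\to i$ the weight $\gamma^{\bar n_i}\delta^{b_i}$. The weight of a walk is the product of the weights of its arcs. Since all delays are positive, repeated substitution in (2) reaches negative times after finitely many steps. It gives $Y=G*U\oplus J$. Here $G$ is the minimum of the weights of the non-empty closed walks at node 1, and $J$ is the minimum over all walks ending at node 1, including the empty walk.

Lift a walk to $\mathbb Z$ so that it ends at 1. Let $y$ be its starting node and $I$ the set of sections it crosses. A section of $I_y$ is crossed once more towards node 1 than away from it. Any other section of $I$ is crossed equally often in both directions. Two opposite crossings of section $k$ have weight $a_k$, whatever $n_k$ is.

The weight of the walk is thus that of the direct path from $y$ to 1, multiplied by $\prod_{k\in I}a_k^{\nu_k}$, where $\nu_k\ge0$ on $I_y$ and $\nu_k\ge1$ on $I\setminus I_y$. All such exponents occur: go from $y$ to the end of $I$ on its side, then to the other end, then to 1, and insert round trips.

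For a closed walk, the direct path has weight a power of $a_F$ or of $a_B$. So $G=\beta+N$ for every initial state.

For general $y$, the direct path has the weight $p_y$ with $S$ replaced by $S_n$, where $S_n(y)=n_{1:y-1}$ for $1\le y\le m$ and $S_n(y+m)=S_n(y)+N$. We have $S_n\le S$, with equality at every $y$ for the packed state. Therefore $J\ge\lambda+N$, with equality for that state.

For identical sections, $a_F$, $a_1$ and $a_B$ are weights of closed walks at node 1, and such walks can be appended to any walk ending there. Conversely, in the packed state every walk has as its weight a product of these three and of one $p_y$ with $|y-1|<m$. This factor is $p_1=e$ for a closed walk. Since $p$ is the minimum of these $p_y$, (4) follows. ∎

**Example 1.** Theorem 1 of FHL asserts that $[Z]^+\ge\beta'*U\oplus\lambda'$, where
$$\beta'=[a^*-N]^+,\qquad\lambda'=\beta'\oplus[p-N]^+.$$
Their example, $m=6$, $c=f=1$, $b=2$, shows two separate failures.

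- Take $N=1$, the packed state and $U=e$. The car passes node 1 just after times $5,11,17,\dots$. So $Z(7)=0$, whereas $\beta'(7)=\lambda'(7)=1$. The factor $a^*$ multiplying $p$ in (4) cannot be dropped.
- Take $N=3$, any initial state, and $U(t)=1$ for $t>0$. By (2), $Y(t)\le Q_1(t-3)+1\le2$, so $[Z]^+=0$. Yet any couple of non-negative unbounded curves guarantees an output of at least 1 for large $t$. The positive part therefore cannot be moved inside the convolution, as is done in their property (P4).

The second case also shows that a delay bound needs a lower bound on the input. ∎

The next two corollaries put Theorem 1 in a form suited to calculation. The rate $q$ below is the known limit flow of the ring (Baccelli, Cohen, Olsder, & Quadrat, 1992), (Farhi, 2026).

**Corollary 1.** Let $q=\min\{N/F,\ (C-N)/B,\ \min_kc_k/(f_k+b_k)\}$ and
$$\xi=\max_{1\le k<m}\max\left\{0,\ qf_{k+1:m}-[N-c_{1:k}]^+,\ qb_{1:k}-[c_{1:k}-N]^+\right\}.$$
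Then $\beta(t)\ge qt-N$ and $\lambda(t)\ge qt-N-\xi$, and $\xi$ is the smallest constant with this property. Under (1), with $0<\mu\le q$,
$$d(t)\le\max\{(N+\xi+\sigma)/q,\ (N+\sigma_0)/\mu\}.$$

**Proof.** Call $qT-x$ the excess of $\gamma^x\delta^T$. This curve lies above $qt-z$ exactly when its excess is at most $z$. Excesses add under convolution, and those of $a_k$, $a_F$ and $a_B$ are non-positive. So closed walks have non-positive excess. In the packed state, the largest excess of a walk ending at node 1 is attained by some $p_y$ with $|y-1|<m$, and equals $\xi$. Lemma 1 gives the delay bound. ∎

**Corollary 2.** Suppose that the sections are identical, that $N=Kc$ with $K$ an integer, and that $U=e$. The first admitted car completes its lap at time $\sup\{t:Z(t)\le0\}$. With $j=\lfloor K/(m-K)\rfloor$, the maximum of this time over initial states is
$$\max\{(m-K)f,\ Kb\}+\max\{mf,\ K(f+b),\ jmb+(K-j(m-K))(f+b)\}.$$

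**Proof.** The worst output is $\beta\oplus\lambda=\lambda$. Let $T_0=\max\{(m-K)f,Kb\}$. The two terms of $p$ with $k=K$ give $\delta^{T_0}$, and each term of index $k$ is at least $\delta^{T_0}a_1^{|k-K|}$. Thus $\lambda=\gamma^{-N}\delta^{T_0}a^*$.

It remains to maximize the duration of a product of $a_F,a_1,a_B$ with cost at most $Kc$. One factor $a_F$ uses the whole budget and has duration $mf$. Otherwise we take $i$ factors $a_B$, with $0\le i\le j$, and $K-i(m-K)$ factors $a_1$. The duration is affine in $i$, so it is largest at $i=0$ or $i=j$. ∎

For the ring of Example 1 with $N=1,2,3$, these times are $11,10,18$. Formula (10) of FHL gives $6,8,12$.

## 4 Guaranteed service on closed networks

**Roads.** The network has $R$ roads, numbered from 0. Road $r$ is a chain of sections $1,\dots,m$, where $m\ge1$ depends on $r$. Its inflow is $A_r=Q_1$ and its outflow is $D_r=Q_{m+1}$. The signals satisfy
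$$Q_{i+1}(t)\le Q_i(t-f_i)+n_i,\qquad Q_i(t)\le Q_{i+1}(t-b_i)+\bar n_i,\qquad1\le i\le m.\tag{5}$$
At an interior node and for $t>0$, $Q_i(t)$ equals the smaller of its two bounds, as in (2). The road is *drained* at time $t$ if the first inequality is an equality for $i=m$. It is *full* if the second is an equality for $i=1$.

Let $C_r,F_r,B_r$ be the sums of the $c_i,f_i,b_i$ on road $r$, and let $q_r=\min_ic_i/(f_i+b_i)$ be its capacity.

**Junctions.** The turning ratios form an irreducible stochastic matrix $P$, and $A_g=\sum_rP_{rg}D_r$. We call $g$ a *successor* of $r$ if $P_{rg}>0$. The contents
$$x_r(t)=x_r(0)+A_r(t)-D_r(t)\in[0,C_r]$$
sum to $N$. The input acts at the exit of road 0, where $D_0\le U$, and the output is $Z=D_0-N$.

Road $r$ is *served* at time $t$ if it is drained, or one of its successors is full, or $r=0$ and $D_0(t)=U(t)$. This is the condition of an approach that discharges all it can, as during a green phase.

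Fix $\ell>0$ and $0<\varphi\le1$. A trajectory is *admissible* if every road is served for a total time of at least $\varphi\ell$ in every interval $(t-\ell,t]$ with $t\ge\ell$. We also allow the *non-idling* case, written $\ell=0$, $\varphi=1$, in which every road is served at every $t>0$. Nothing else is assumed about signals or priorities, which may depend on the whole history. The ring (2) is the non-idling case with $R=1$.

**Constants.** Let $\Gamma_r$ be the least total storage of a circuit of successive roads through $r$, and let $\Gamma=\min_r\Gamma_r$. Let $\pi=\pi P$ with $\pi_0=1$, and let $\Theta=\max_r(F_r+B_r)$. For $0<N<\Gamma$, put
$$\omega'_r=\frac{F_r+\ell}{\min(N,C_r)}+\frac1{\varphi q_r},\qquad \omega''_r=\frac{B_r+\ell}{\min(\Gamma_r-N,C_r)}+\frac1{\varphi q_r},\qquad\omega_r=\omega_r'+\omega_r''.$$
Let $h$ solve
$$h_0=\omega_0,\qquad h_r=\omega_r+\sum_gP_{rg}h_g\quad(r\ne0).\tag{6}$$
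Thus $h_r$ is the expected weight collected by the Markov chain $P$, started at $r$, up to and including its first visit to 0. Finally, put
$$\kappa=\sum_r\pi_r\omega_r,\qquad T=\Theta+\ell+N\max_rh_r,\qquad \bar q=\min\left\{\frac N{\sum_r\pi_rF_r},\ \min_r\frac{q_r}{\pi_r}\right\}.$$

**Theorem 2.**

(i) Let $0<N<\Gamma$. For every initial state with $N$ cars, every admissible trajectory satisfies
$$D_0(t)-D_0(s)\ge[t-s-T]^+/\kappa\tag{7}$$
whenever $0\le s\le t$ and $D_0<U$ on $(s,t]$. The curves $\beta(t)=\lambda(t)=[t-T]^+/\kappa-N$ form a service couple.

(ii) Let $\Gamma\le N\le\sum_rC_r$. There is an initial state from which $D_0$ is bounded under every control. So no couple of unbounded curves is valid for all initial states.

(iii) Every trajectory satisfies $\limsup_{t\to\infty}D_0(t)/t\le\bar q$. In the non-idling case with $0<N\le\Gamma/2$, the guaranteed rate satisfies $1/\kappa\ge\bar q/(4R+1)$.

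**Proof.** Write $\Delta X=X(t)-X(s)$. The main step towards (i) is the inequality
$$t-s-\Theta-\ell\le\sum_r(\omega_r'\Delta A_r+\omega_r''\Delta D_r),\tag{8}$$
which charges elapsed time to the movement of cars. We may assume that its left side is positive.

*1. Instants of flow at capacity.* Let $E$ be the set of $u\in(s+\Theta,t]$ such that
$$X(u)-X(u-f_i-b_i)\ge c_i$$
for some road $r$, some section $i$ of $r$, and some $X\in\{A_r,D_r\}$. Since $c_i\ge q_r(f_i+b_i)$, Lemma 2 (Appendix A) bounds its measure:
$$|E|\le\sum_r(\Delta A_r+\Delta D_r)/q_r.$$
Let $E'$ be the set of $u\in(s+\Theta+\ell,t]$ with $|E\cap(u-\ell,u]|\ge\varphi\ell$. If $\ell=0$, take $E'=E$ instead. Since $\int_{\mathbb R}|E\cap(u-\ell,u]|\,du=\ell|E|$, we have in both cases
$$|E'|\le\sum_r\frac{\Delta A_r+\Delta D_r}{\varphi q_r}.\tag{9}$$

*2. The other instants.* Fix $u\in(s+\Theta+\ell,t]\setminus E'$, and put
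$$M_r(u)=A_r(u)-A_r(u-F_r-\ell),\qquad H_r(u)=D_r(u)-D_r(u-B_r-\ell).$$
Call $r$ *fluid* if $x_r(u)\le M_r(u)$, and *jammed* if $C_r-x_r(u)\le H_r(u)$. We claim that every road is fluid or has a jammed successor.

By admissibility, $r$ is served at some $u'\in(u-\ell,u]\setminus E$; if $\ell=0$, take $u'=u$. Since $D_0(u')<U(u')$, either $r$ is drained at $u'$ or a successor $g$ is full at $u'$.

In the first case, as $u'\notin E$, Lemma 3 (Appendix A) gives $D_r(u')=A_r(u'-F_r)+x_r(0)$. Hence
$$x_r(u)\le A_r(u)-A_r(u'-F_r)\le M_r(u).$$
In the second case it gives $A_g(u')=D_g(u'-B_g)+C_g-x_g(0)$. Hence
$$C_g-x_g(u)\le D_g(u)-D_g(u'-B_g)\le H_g(u).$$
This proves the claim. One of the following three cases must now occur.

- All roads are fluid. Then $\sum_rM_r(u)\ge N$.
- Some road $r$ is both fluid and jammed. Then $M_r(u)+H_r(u)\ge C_r$.
- Neither holds. Then a jammed road exists, and every jammed road has a jammed successor. So there is a circuit $\mathcal C$ of jammed roads, and
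$$\sum_{r\in\mathcal C}H_r(u)\ge\sum_{r\in\mathcal C}(C_r-x_r(u))\ge\max_{r\in\mathcal C}(\Gamma_r-N).\tag{10}$$

In each case,
$$\sum_r\left(\frac{M_r(u)}{\min(N,C_r)}+\frac{H_r(u)}{\min(\Gamma_r-N,C_r)}\right)\ge1.\tag{11}$$

*3. Integration.* If $X$ is non-decreasing and $s+z\le t_0\le t$ with $z\ge0$, then
$$\int_{t_0}^t(X(u)-X(u-z))\,du=\int_{t-z}^tX-\int_{t_0-z}^{t_0}X\le z\,\Delta X.$$
So the integrals of $M_r$ and $H_r$ over $(s+\Theta+\ell,t]$ are at most $(F_r+\ell)\Delta A_r$ and $(B_r+\ell)\Delta D_r$. Integrating (11) outside $E'$ and adding (9) gives (8).

By Lemma 4 (Appendix B), the right side of (8) is at most $\kappa\Delta D_0+N\max_rh_r$. This proves (7).

Given $t$, let $s$ be the last instant of $[0,t]$ with $D_0(s)=U(s)$. It exists because both signals are left-continuous and vanish at 0. Then (7) gives $Z(t)\ge U(s)+\beta(t-s)$, which completes (i).

*4. Gridlock.* Fill a circuit of storage $\Gamma$, and place the remaining cars elsewhere. For consecutive roads $r,g$ of this circuit, (5) gives
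$$P_{rg}D_r(t)\le A_g(t)\le D_g(t-B_g).$$
Iterating until the time is negative shows that $D_r=0$ on the circuit. By (12) in Appendix B, $D_0$ is bounded.

For $U=e$, a non-idling trajectory from this state exists, and it is admissible for every $\ell,\varphi$. Indeed, the finite sums of section delays, including 0, form a discrete set. Just after each of these times, let the nodes discharge one after another as much as (5) permits. Any valid couple satisfies $\beta\oplus\lambda\le Z$ on this trajectory, which proves (ii).

*5. Comparison of rates.* By (12), both $A_r$ and $D_r$ equal $\pi_rD_0+O(1)$. By (5), $Q_i(t)\le Q_i(t-f_i-b_i)+c_i$ and $D_r\le Q_i+N$ for every section $i$ of $r$. Hence $\pi_rD_0(t)\le q_rt+O(1)$.

Also by (5), $x_r(u)\ge A_r(u)-A_r(u-F_r)$. Summing over $r$ and integrating over $[0,t]$ gives $Nt\ge\sum_rF_rA_r(t-\Theta)$. These two estimates give the upper bound $\bar q$.

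If $N\le\Gamma/2$, then $\Gamma_r-N\ge\Gamma_r/2\ge C_r/2$. Moreover $C_r\ge q_r(F_r+B_r)$. In the non-idling case it follows that
$$\omega_r\le\frac{F_r}N+\frac{F_r+2B_r}{C_r}+\frac2{q_r}\le\frac{F_r}N+\frac4{q_r}.$$
Thus $\kappa\le(4R+1)/\bar q$. ∎

The loss in (iii) depends on the number of roads, and not on the number of sections. On the ring, for instance, $\kappa=F/N+B/(C-N)+2/q_0\le4/q$ for every $0<N<C$.

The hypothesis $N<\Gamma$ enters the proof of (7) only through (10). Suppose instead that, throughout $[s,t]$, every circuit through $r$ keeps at least $\eta_r>0$ free places. Then (7) holds for any $N>0$, with $\eta_r$ in place of $\Gamma_r-N$.

The next example shows that no valid guarantee can avoid a loss of order $R$, even when each road has at most two successors and two predecessors.

**Example 2.** Let $k\ge3$, $R=2k$, $N=6k+4$ and $U=e$. For $i$ modulo $k$, take a road $L_i$ of storage $2N$ and a road $G_i$ of storage 1. Each is a single section with $f=b=1$. Road $L_i$ sends $2/3$ of its outflow to $G_i$ and $1/3$ to $G_{i-1}$. Road $G_i$ feeds $L_{i+1}$. Then $\pi_r=1$ for all $r$, $\Gamma=2N+1$ and $\bar q=1/2$.

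Start with all cars on the $L_i$, and let these roads discharge in rounds, just after times $0,2,4,\dots$. The $G_i$ discharge completely one time unit later, which the storage $2N$ always permits. At each round all cars are available to leave the $L_i$, and each $G_i$ can receive one car. The trajectory is non-idling if, in every round, each $L_i$ releases all its cars or has a successor that receives one car.

From the evenly distributed state, each $L_i$ can release one car per round. This is non-idling and achieves the flow $\bar q$.

Now start with all cars on one road $L_i$, the *leader*. In each round the leader releases $3/2$ cars. This fills $G_i$ and blocks $L_{i+1}$. The other $L_j$ then release as much as possible, one after another. When the leader holds fewer than $3/2$ cars at the start of a round, $L_{i+1}$ takes over as leader for that round. This trajectory is also non-idling.

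We show by induction that each leader starts with at least $N-2$ cars. Call the cars outside $L_i$ and $L_{i+1}$ at the start of a round *strays*. Their mass starts at no more than 2, and it does not increase while $L_i$ leads.

If this mass is at least $1/2$, then at least $1/2$ is released in the round. Indeed, either all strays are released, or some $G_j$ with $j\ne i$ is filled, and it received at most $1/2$ from the leader. Two thirds of the released strays advance one index, and the rest return to the same road. So their total forward distance to $L_i$, initially below $2k$, falls by at least $1/3$. After $6k$ rounds their mass is therefore below $1/2$.

The leader loses at most one car per round, so it leads for at least $6k$ rounds. The next leader thus starts with more than $N-3/2-1/2$ cars, which completes the induction.

The $L_i$ together release at most $3/2+2$ cars per round. By (12),
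$$\limsup_{t\to\infty}\frac{D_0(t)}t\le\frac7{4k}=\frac{7\bar q}R.$$
The best guaranteed rate of this network therefore lies between $\bar q/(4R+1)$ and $7\bar q/R$. ∎

**Corollary 3.** Let $0<N<\Gamma$. Suppose that $U(t)\ge U(s)+\mu(t-s)-\sigma_0$ for $0\le s\le t$, where $0<\mu\le1/\kappa$ and $\sigma_0\ge0$. On every admissible trajectory, with no overtaking inside a road, the time spent by a car on road $r$ is at most
$$\tau_r=T+\frac1\mu\left(\sigma_0+\frac{\min(N,C_r)+NV_r}{\pi_r}\right),$$
where $V_r$ is the constant in (12). The travel time of any route is at most the sum of the $\tau_r$ along it.

**Proof.** We first show that $\Delta D_0\ge\mu(t-s-T)-\sigma_0$ for all $0\le s\le t$. If $D_0<U$ on $(s,t]$, this follows from (7). Otherwise let $u$ be the last instant of equality in $(s,t]$. Then $D_0(u)-D_0(s)\ge U(u)-U(s)\ge\mu(u-s)-\sigma_0$, and (7) applies on $(u,t]$.

By (12), we obtain $D_r(s+\tau_r)-D_r(s)\ge\min(N,C_r)\ge x_r(s)$. So all cars present on $r$ at time $s$ have left by time $s+\tau_r$. ∎

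## Conclusion

On a ring, the packed state is the worst initial state for all inputs at once, and it yields the optimal service couple. On a strongly connected closed network with fixed turning ratios and a minimum green share, the number of cars alone guarantees unbounded service exactly when no circuit can be filled. For non-idling junctions and at most half that number of cars, the worst loss of rate is of order $R$. We do not claim that the network couple is optimal for each individual network, and its latency has not been optimized. Both theorems concern the section model associated with triangular fundamental diagrams.

## Appendix A (two lemmas on a single road)

The first lemma is a form of the rising sun lemma of Riesz (1932).

**Lemma 2.** Let $X$ be non-decreasing on $[s,t]$, let $q>0$, and let $E\subset(s,t]$ be measurable. Suppose that for each $u\in E$ there is $u'\in[s,u)$ with $X(u)-X(u')\ge q(u-u')$. Then $q|E|\le X(t)-X(s)$.

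**Proof.** Fix $0<q'<q$, and put $\Lambda(u)=\inf_{s\le u'\le u}\{X(u')+q'(u-u')\}$. For $\varepsilon>0$, $\Lambda(u+\varepsilon)$ is the minimum of $\Lambda(u)+q'\varepsilon$ and of a quantity that is at least $X(u)\ge\Lambda(u)$. So $\Lambda$ is non-decreasing and Lipschitz.

At $u\in E\setminus\{t\}$ we have $\Lambda(u)<X(u)$, so the right derivative of $\Lambda$ is $q'$. Hence $q'|E|\le\Lambda(t)-\Lambda(s)\le X(t)-X(s)$. Let $q'$ tend to $q$. ∎

**Lemma 3.** Let $u>F_r+B_r$.

(a) If $r$ is drained at $u$, then either $D_r(u)=A_r(u-F_r)+x_r(0)$, or $D_r(u)-D_r(u-f_i-b_i)\ge c_i$ for some section $i$ of $r$.

(b) If $r$ is full at $u$, then either $A_r(u)=D_r(u-B_r)+C_r-x_r(0)$, or $A_r(u)-A_r(u-f_i-b_i)\ge c_i$ for some section $i$ of $r$.

**Proof.** Put $u_k=u-f_{k:m}>0$. Let $i$ be the smallest index such that $Q_{k+1}(u_{k+1})=Q_k(u_k)+n_k$ for all $k=i,\dots,m$. It exists because $r$ is drained. Then $D_r(u)=Q_i(u_i)+n_{i:m}$, which is the first alternative if $i=1$.

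If $i>1$, node $i$ is interior and its upstream bound is strict at $u_i$. Hence $Q_i(u_i)=Q_{i+1}(u_i-b_i)+\bar n_i$. Using the first inequality of (5) on sections $i+1,\dots,m$, we get
$$D_r(u)=Q_{i+1}(u_{i+1}-f_i-b_i)+n_{i+1:m}+c_i\ge D_r(u-f_i-b_i)+c_i.$$
This proves (a). Reversing the road and exchanging $(n_i,f_i)$ with $(\bar n_i,b_i)$ preserves its equations and turns (a) into (b). ∎

## Appendix B (balance of flows)

**Lemma 4.** Let $\omega_r',\omega_r''\ge0$ be arbitrary, let $\omega_r=\omega_r'+\omega_r''$, and define $h$ by (6). On every time interval,
$$\left|\sum_r(\omega_r'\Delta A_r+\omega_r''\Delta D_r)-\Big(\sum_r\pi_r\omega_r\Big)\Delta D_0\right|\le N\max_rh_r.$$

**Proof.** Equation (6) reads $(Ph)_r=h_r-\omega_r+\mathbf 1_{r=0}(Ph)_0$. Multiplying by $\pi_r$ and summing gives $(Ph)_0=\sum_r\pi_r\omega_r$. Since $A_g=\sum_rP_{rg}D_r$, we have
$$\sum_gh_g\Delta A_g=\sum_r(h_r-\omega_r)\Delta D_r+(Ph)_0\Delta D_0.$$
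Put $\Phi=\sum_r(h_r-\omega_r')x_r$. As $\Delta x_r=\Delta A_r-\Delta D_r$, it follows that
$$\Delta\Phi=(Ph)_0\Delta D_0-\sum_r(\omega_r'\Delta A_r+\omega_r''\Delta D_r).$$
Finally $h_r\ge\omega_r$, so $0\le\Phi\le N\max_rh_r$. ∎

Let $V_r$ be the value of $\max_gh_g$ when $\omega$ is the indicator of road $r$. It is the largest expected number of visits to $r$ up to and including the first visit to 0. Lemma 4 with a single unit weight gives
$$|\Delta A_r-\pi_r\Delta D_0|\le NV_r,\qquad|\Delta D_r-\pi_r\Delta D_0|\le NV_r.\tag{12}$$
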